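# Bounding the Number of Components of a Multivariate Mixture from Coarse Partitions, without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much partitioned data reveal about the number of components $M$ of a $k$-variate mixture with conditionally independent variables. Nothing is assumed about the component distributions, and $M$ may be infinite. Let $M_J$ be the largest number of components needed to fit a population table obtained by grouping each variable into at most $J$ cells. We show that a distribution is a finite mixture if and only if $M_J<\sqrt{(J-2)/(8k)}$ for some $J$, and that the order $\sqrt J$ is best possible. For every distribution, $M_J$ components describe all but a fraction $O(kM_J^3\log J/J)$ of the population exactly. For fixed $k$, $M_J$ and $\min(J,M)$ are polynomially related, uniformly over all distributions. When $k=2$, we have $c\min(J,M)^{1/3}\le M_J\le\min(J,M)$. A polynomial loss is unavoidable: $M$ can be nearly $m^2$ although $M_J\le m$ with $J$ any fixed power of $m$. For two variables with $n$ values each, the loss is at most a factor $O(\log n)$ once $J\ge CM_J^3$, and this is sharp up to powers of $\log\log n$.

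Key words and phrases: finite mixture; latent class model; nonnegative rank; number of components; partition

## 1 Introduction: finite mixtures and partitioned data

Let $X=(X_1,\dots,X_k)$, $k\ge2$, be a random vector with distribution $F$. We call $F$ a finite mixture if

$$F(x_1,\dots,x_k)=\sum_{l=1}^{M}\pi^l\prod_{j=1}^kF^{jl}(x_j),\qquad \pi^l>0,\quad\sum_{l=1}^M\pi^l=1,\tag{1}$$

for some univariate distributions $F^{jl}$. The number of components $M$ is the smallest integer for which (1) holds. We set $M=\infty$ if there is none.

Partitioning the range of each $X_j$ turns $F$ into a table $P$ of cell probabilities. The number of components of the table is its nonnegative rank, $\operatorname{rank}_+(P)$, the least number of nonnegative rank-one arrays that sum to $P$. Define

$$M_J=\max\{\operatorname{rank}_+(P):\ P\text{ comes from Borel partitions with at most }J\text{ cells per variable}\}.$$

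Clearly $M_J\le\min(M,J^{k-1})$. This paper asks for a converse. If every table of a given size is explained by a few subpopulations, is the same true of $F$?

Kasahara and Shimotsu (2007) linked the number of values that the variables take to the number of identifiable components. Their Proposition 3 shows that the ordinary rank of a two-way table is a lower bound for $M$, and equals $M$ when the component distributions are linearly independent on the partition. Kasahara and Shimotsu (2014) point out the role of the nonnegative rank. Kwon and Mbakop (2021) avoid choosing a partition by estimating the rank of an integral operator. Hall and Zhou (2003), Allman et al. (2009), Lovitz and Petrov (2023), and Wang and Yuan (2026) give conditions under which a decomposition is unique or minimal.

These conditions restrict the unobserved components. Without them, the rank can be three while $M$ is arbitrarily large (Beasley and Laffey, 2009). Replacing the rank by the nonnegative rank raises a new difficulty. A rank larger than $m$ is witnessed by a minor of order $m+1$, but no submatrix of bounded size need witness a nonnegative rank larger than $m$, even for $m=3$ (Moitra, 2016).

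The closest positive result is due to Hrubeš (2024). An $n_1\times n_2$ matrix of nonnegative rank $M$ has a submatrix with at most $M^3$ rows and columns whose nonnegative rank is at least of order $M/(\log n_1\log n_2)$. This bound deteriorates as the table is refined, and says nothing about continuous variables. It leaves open whether tables of any fixed size can establish that $M$ is finite.

We show that they can. If $M_J\le m$ for $J=8km^2+3$, then $F$ is a finite mixture. Thus, as $J$ increases, $M_J$ either stays bounded or grows at least like $\sqrt J$, and the rate $\sqrt J$ is attained. At a polynomially finer resolution, $M$ is bounded by a polynomial in $m$. For two variables,

$$c\min(J,M)^{1/3}\le M_J\le\min(J,M)\qquad\text{for every }F\text{ and every }J,\tag{2}$$where $c>0$ is an absolute constant. The exponent cannot be raised above $1/2$ for either $J$ or $M$. For finite tables, we replace the two logarithms in the bound of Hrubeš by one, and show that the remaining one is needed up to iterated logarithms.

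The remaining sections proceed as follows. Section 2 gives two examples that limit what partitions can reveal. Section 3 characterizes finite mixtures, Section 4 bounds the number of components, and Section 5 states the consequences for testing. Proofs are in the Appendix. Logarithms are natural. The symbols $C$ and $c$ denote positive absolute constants that may vary between occurrences, and subscripts indicate any other dependence.

## 2 Information lost by partitioning under $k=2$

The first example has a smooth density, and all of its tables have rank at most three.

**Proposition 1** *Let $F$ have density $1-\cos 2\pi(x_1-x_2)$ on $[0,1]^2$. Then $M=\infty$, and $M_J\le34\sqrt J$ for every $J$.*

The upper bound follows directly from a theorem of Kwan et al. (2022) on polygons inscribed in a circle. Adding independent variables gives the same example for any $k$.

The second example shows that most components can remain hidden even when there are far more cells than components.

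**Proposition 2** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $m$ and every $J$ with $m\le J\le\exp(m^{1-\varepsilon})$, there is a bivariate distribution with*

$$M_J\le m,\qquad M\ge\frac{m^{2-\varepsilon}}{\log J}.$$

*Each of its variables takes at most $n$ values, where $n$ is finite, $\log n\ge m^{1-\varepsilon}$, and*

$$M\ge c_\varepsilon\,\frac{m\log n}{\log J\,\log\log n}.\tag{3}$$

The gap in the examples of Moitra (2016) is a constant factor. Here it is nearly the factor $m$ whenever $\log J=m^{o(1)}$.

## 3 A necessary and sufficient condition for a finite mixture

**Theorem 1** *Suppose $M_J\le m$ for some $J\ge8km^2+3$. Then $M\le C_{k,m}<\infty$.*

**Corollary 1** *$F$ is a finite mixture if and only if $M_J<\sqrt{(J-2)/(8k)}$ for some $J\ge3$.*

Sufficiency follows by taking $m=M_J$, and necessity from $M_J\le M$. By Proposition 1, only the constant in the threshold can be improved.

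The idea is as follows. A decomposition of a small subtable extends, by multilinearity, to a larger part of the sample space. The parts that arise in this way are described by $4km^2$ real parameters, however many values $X$ takes. If any $4km^2+1$ points fit into one such part, then boundedly many parts cover the whole space.

The next result shows that the components missed by partitioning are needed only for a small part of the population.

**Theorem 2** *Suppose $M_J\le m$ and $J\ge2$. Then $F=(1-\delta)F_0+\delta F_1$, where $F_0$ is a mixture with at most $m$ components, $F_1$ is a distribution, and $\delta\le Ckm^3\log J/J$.*

**Remark 1**

1. *Theorems 1 and 2, and Theorems 3 and 4 below, remain true if the maximum defining $M_J$ is taken over partitions into intervals only. The examples in Section 2 allow all Borel partitions.*

2. *The hypothesis concerns all partitions of a given size. A single prespecified partition, such as one by quantiles, does not restrict the dependence within its cells.*

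3. *The least $\delta$ in Theorem 2 is the mixture index of fit of Rudas et al. (1994). It also bounds the total variation distance from $F$ to the $m$-component model.*

4. *Fiorini et al. (2012) obtain a square-root lower bound for polygons with algebraically independent coordinates by counting parameters. Corollary 1 gives a bound of this order for every distribution that is not a finite mixture.*

## 4 Bounding the number of components

The constant $C_{k,m}$ in Theorem 1 is large. Finer partitions, still of polynomial size, give polynomial bounds.

### 4.1 General case

**Theorem 3** *There is a constant $C_k$ such that, if $M_J\le m$ for some $J\ge C_km^{2k+4}$, then $M\le C_km^{2k+1}$. Consequently, $M_J\ge c_k\min(J,M)^{1/(2k+4)}$ for every $F$ and $J$.*

### 4.2 Two variables

Let $k=2$, and let $r$ be the supremum of the ordinary ranks of the tables of $F$. This is the best lower bound for $M$ that rank tests can deliver.

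**Theorem 4** *There is an absolute constant $C$ with the following property. Suppose $M_J\le m$ and $\lambda=J/m^3\ge C$. Then*

$$M\le C\,m\min(r,m)\Big(1+\frac{m}{\log\lambda}\Big).\tag{4}$$

*If each variable takes at most $n$ values, then also*

$$M\le C\,m\Big(1+\frac{\log n}{\log\lambda}\Big).\tag{5}$$

Take $m=M_J$. Either $J<Cm^3$, or (4) gives $M\le Cm^3$. This proves (2).

**Remark 2**

1. *If $\log\lambda\ge m$, then (4) gives $M\le Crm$. At this resolution, tables determine $M$ up to a factor of order $r$.*

2. *For $m^4\le J\le\exp(m^{1-\varepsilon})$, the bounds (3) and (5) differ by a factor of order $\log\log n$.*

3. *The proof of (5) uses only submatrices. It shows that an $n\times n$ matrix of nonnegative rank $M$, $n\ge2$, has a submatrix with at most $M^3$ rows and columns and nonnegative rank at least $cM/\log n$.*

4. *We do not determine the best exponent in (2). It lies between $1/3$ and $1/2$. When $M=\infty$, Corollary 1 and Proposition 1 show that it is $1/2$.*

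## 5 Testing the number of components

Let $\hat P$ be the empirical version of a table $P$, computed from $N$ iid observations. Fix $m$ and $J$, and define

$$T_N=\max\ \min_{\operatorname{rank}_+(Q)\le m}\|\hat P-Q\|_\infty,$$

where the maximum is over partitions of each variable into at most $J$ intervals. Reject $H_0:M\le m$ if

$$T_N>C\sqrt{k/N}+\sqrt{\log(1/\alpha)/(2N)}.$$

**Proposition 3** *For a suitable absolute constant $C$, this test has level $\alpha$ for every $N$. Its power tends to one against each fixed $F$ in any of the following cases, with the constants of Theorems 2–4:*

*(a) $J\ge8km^2+3$ and $M=\infty$;*

*(b) $J\ge2$ and the index of fit of the $m$-component model exceeds $Ckm^3\log J/J$;*

*(c) $J$ satisfies the size requirement of Theorem 3, or of Theorem 4 when $k=2$, and $M$ exceeds the corresponding bound.*

The size of the tables thus depends on neither $F$ nor $N$. We make no claim about computational cost. Computing the nonnegative rank is NP-hard in general (Vavasis, 2009).

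## 6 Appendix

The covering arguments combine the minimax theorem with sampling. This scheme is used by Alon and Kleitman (1992) and, for the nonnegative rank, by Hrubeš (2024). Lemma 2 adapts to $k$-way arrays the passage from factorizations to lifted polyhedra in Yannakakis (1991). The counting step in Section 6.2 is that of Matoušek (2004).

### 6.1 Auxiliary results

We use two standard facts.

**(A)** Any $p$ real polynomials of degree at most $D\ge1$ in $v$ variables have at most $(CDp)^v$ sign patterns, with zero counted as a sign (Warren, 1968; Matoušek, 2002, Section 6.2).

**(B)** Consider a family of subsets of a finite probability space with VC dimension at most $D\ge1$, and let $0<\varepsilon\le1$. Some set of at most $CD\varepsilon^{-1}\log(2/\varepsilon)$ points meets every member of probability at least $\varepsilon$. Some list of at most $(CD/\varepsilon)^3$ points has frequencies within $\varepsilon$ of the probabilities of all members (Vapnik and Chervonenkis, 1971; Blumer et al., 1989).

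The first lemma reduces Theorems 1–4 to bounds for finite tables that do not depend on their size.

**Lemma 1** *Suppose every table obtained from finite interval partitions dominates, entry by entry, an array of nonnegative rank at most $K$ and total mass at least $1-\delta$. Then $F$ dominates a sum of at most $K$ product measures with total mass at least $1-\delta$. If $\delta=0$, then $M\le K$.*

*Proof.* Take nested finite interval partitions, indexed by $i$, that generate the Borel sets. Write the $i$th dominated array as $\sum_{l\le K}\pi_i^l\bigotimes_jp_i^{jl}$, where the $p_i^{jl}$ are probability vectors. Let $F^j$ be the law of $X_j$. Define the step function $g_i^{jl}=\pi_i^lp_i^{jl}(I)/F^j(I)$ on each cell $I$ of positive probability. By domination, $0\le g_i^{jl}\le1$, and $\int g_i^{jl}dF^j=\pi_i^l$.

Along a subsequence, $\pi_i^l\to\pi^l$ and $g_i^{jl}\to g^{jl}$ weakly in $L^2(F^j)$. When $\pi^l>0$, the formula $dF^{jl}=g^{jl}dF^j/\pi^l$ defines a probability measure. In the limit, $\sum_l\pi^l\bigotimes_jF^{jl}\le F$ on every product of cells. The monotone class theorem extends this to all Borel sets. Also, $\sum_l\pi^l\ge1-\delta$. □

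From now on, $P$ is a probability table on $I_1\times\dots\times I_k$. We say that it has *property $(s,m)$* if every subarray with at most $s$ indices in each direction has nonnegative rank at most $m$.

If $M_J\le m$ and $J\ge2s+1$, then every table from finite interval partitions has property $(s,m)$. Indeed, $s$ chosen intervals and the gaps around them form at most $2s+1$ intervals.

Assume property $(s,m)$ with $s\ge m+1$. Let $r_j$ be the rank of $P$ written as a matrix with rows indexed by $I_j$. A minor of order $m+1$ of this matrix involves at most $m+1$ indices in each direction, so it vanishes. Hence $r_j\le m$. Choosing bases of the $k$ column spaces, we can write

$$P(x)=T(a_1(x_1),\dots,a_k(x_k)),\qquad a_j:I_j\to\mathbb R^{r_j},$$

with $T$ multilinear.

Call $G_j\subset I_j$ an *admissible set* if, for some linear subspace $E\subset\mathbb R^{r_j}\times\mathbb R^m$,

$$G_j=\{x_j:(a_j(x_j),u)\in E\text{ for some }u\in\mathbb R_+^m\}.$$

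An *admissible box* is a product $G_1\times\dots\times G_k$ of admissible sets on which $P$ has nonnegative rank at most $m$. The box *misses* an index $x_j\in I_j$ if $x_j\notin G_j$.

**Lemma 2** *Every product $S_1\times\dots\times S_k$ with $1\le|S_j|\le s$ lies in an admissible box.*

*Proof.* On this product, write $P(x)=\sum_{l=1}^m\prod_ju_{jl}(x_j)$ with $u_j(x_j)\in\mathbb R_+^m$. Let $E_j$ be the span of the vectors $(a_j(x_j),u_j(x_j))$, $x_j\in S_j$. The multilinear form

$$T(a_1,\dots,a_k)-\sum_{l=1}^m\prod_{j=1}^ku_{jl}$$

in the arguments $(a_j,u_j)$ vanishes on the spanning vectors, and hence on $E_1\times\dots\times E_k$.

Let $G_j\supset S_j$ be the admissible set defined by $E_j$. For each $x_j\in G_j$, choose $u_j(x_j)\ge0$ with $(a_j(x_j),u_j(x_j))\in E_j$. These vectors give an $m$-term decomposition of $P$ on $\prod_jG_j$. □

**Lemma 3** *(a) The admissible sets cut out at most $(C2^{4m}p)^{4m^2}$ subsets of any $p$ indices of $I_j$. In particular, their VC dimension is at most $Cm^3$.*

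*(b) Given $t$ admissible subsets of $I_j$, the indices of $I_j$ have at most $(C2^{4m}t)^{r_j}$ membership patterns.*

*Proof.* Write $E=\{(a,u):Aa=Bu\}$, where $A$ is $2m\times r_j$ and $B$ is $2m\times m$. Then $x_j\in G_j$ exactly when $y=Aa_j(x_j)$ lies in the cone generated by the columns of $B$. By Carathéodory's theorem, this means that $y$ is zero or a nonnegative combination of linearly independent columns. By Cramer's rule, the signs of the minors of $[B,y]$ decide whether this holds.

There are at most $2^{3m+1}$ minors. Each has degree at most $m+1$ in the at most $4m^2$ entries of $(A,B)$, and degree at most one in $a_j(x_j)$. Apply (A) with $(A,B)$ as the variables for part (a), and with $a_j(x_j)$ as the variable for part (b). Finally, $2^p\le(C2^{4m}p)^{4m^2}$ implies $p\le Cm^3$. □

**Lemma 4** *There is an absolute constant $C_1\ge3$ such that the following holds whenever $P$ has property $(s,m)$, $0<\varepsilon\le1$, and*

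$$s\ge C_1m^3\varepsilon^{-1}\log(2/\varepsilon).\tag{6}$$

*(a) For any distributions $\nu_j$ on $I_j$, some admissible box has $\nu_j(G_j)\ge1-\varepsilon$ for all $j$.*

*(b) There is an integer $\Pi\ge1$ satisfying*

$$\Pi\le\sum_j|I_j|,\qquad\log\Pi\le C_k\,(\max_jr_j)\,(m+\log(1/\varepsilon)),\tag{7}$$

*with the following property. If $t\ge h\ge1$ and $\Pi(2e\varepsilon t/h)^h<1$, then there is a list of $t$ admissible boxes in which every index is missed fewer than $h$ times.*

*Proof.* By (B) and Lemma 3(a), there are sets $S_j$ of size at most $s$ that meet the complement of every admissible set with $\nu_j(G_j)\le1-\varepsilon$. Lemma 2 then gives (a).

By (a) and the minimax theorem for finite games, there is a distribution on admissible boxes under which every index is missed with probability at most $\varepsilon$. To each index associate the set of boxes that miss it. By Lemma 3(b), these sets have VC dimension at most $C_km^2$. By (B), there is a list of at most $(C_km^2/\varepsilon)^3$ boxes in which every index is missed with frequency at most $2\varepsilon$.

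Let $\Pi$ be the number of distinct patterns of misses on this list. Lemma 3(b) gives (7). Now draw $t$ boxes independently from the list. The probability that some index is missed at least $h$ times is at most

$$\Pi\binom th(2\varepsilon)^h\le\Pi(2e\varepsilon t/h)^h<1.\qquad\square$$

Overlapping boxes must be combined without counting any entry twice. For two variables, the following lemma does this with a number of boxes linear in $h$.

**Lemma 5** *There is an absolute constant $C_2$ such that, for each $h\ge1$, there is an integer $t\in[h,C_2h]$ with the following property. To every $S\subset\{1,\dots,t\}$ with $|S|\le h$ one can assign $u_S,v_S\in\mathbb R_+^t$, both vanishing on $S$, so that*

$$\langle u_S,v_{S'}\rangle=1\qquad\text{for all }S,S'.$$

*Proof.* Let $t=2d+1$, and let $W$ be a uniformly distributed $d$-dimensional subspace of $\mathbb R^t$. Donoho and Tanner (2005) prove that there is $\rho>0$ for which the following event has probability tending to one: every set of at most $\rho d$ vertices of the standard simplex projects onto the vertex set of a face of its projection to $W$. On this event, every nonempty $S$ with $|S|\le\rho d$ is exactly the set of smallest coordinates of some vector in $W$.

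This property depends only on the projection $V$ of $W$ to $\mathbf 1^\perp$. Both $V$ and its orthogonal complement $V'$ within $\mathbf 1^\perp$ are uniformly distributed $d$-dimensional subspaces of $\mathbf 1^\perp$. Taking $d$ to be a large constant multiple of $h$, we can therefore choose $V$ so that both have the property for all $|S|\le h$.

A nonzero vector in $\mathbf 1^\perp$ has a negative minimum. After scaling, we obtain $a_S\in V$ and $b_S\in V'$ that equal $-1$ on $S$ and are at least $-1$ elsewhere. Put $a_\emptyset=b_\emptyset=0$. Since $\mathbf 1$, $V$ and $V'$ are mutually orthogonal, $u_S=(\mathbf 1+a_S)/\sqrt t$ and $v_S=(\mathbf 1+b_S)/\sqrt t$ have the required properties. □

### 6.2 Proof of Theorem 1

Let $P$ come from finite interval partitions. It has property $(s,m)$ with $s=4km^2+1$. For every $s$-tuple $y$ of cells of $P$, Lemma 2 provides an admissible box $B(y)$ containing them.

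By Lemma 3(a), admissible boxes cut out at most $C_{k,m}p^{s-1}$ subsets of any $p$ cells. Fix $p$, depending only on $k$ and $m$, so that $\binom ps$ exceeds this number.

Let $\nu$ be any distribution on cells, and draw $y_1,\dots,y_p$ independently from it. Two different $s$-subsets $U,U'\subset\{1,\dots,p\}$ must satisfy

$$\{i:y_i\in B(y_U)\}=\{i:y_i\in B(y_{U'})\}.$$

Hence there are always $U$ and $i\notin U$ with $y_i\in B(y_U)$. For fixed $U$ and $i\notin U$, the cell $y_i$ is independent of $y_U$. The union bound gives

$$\max_B\nu(B)\ge\beta:=\Big[p\binom ps\Big]^{-1},$$

where the maximum is over admissible boxes.

By the minimax theorem, some distribution on admissible boxes covers each cell with probability at least $\beta$. By Lemma 3(b), the sets $\{B:x\in B\}$, indexed by cells $x$, have VC dimension bounded in terms of $k$ and $m$. By (B), $t\le C_{k,m}$ admissible boxes cover all cells.

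Divide each $I_j$ into at most $2^t$ classes according to membership in the sides of these boxes. Every product of classes lies in one box. Thus $\operatorname{rank}_+(P)\le m2^{kt}$, and Lemma 1 completes the proof. □

### 6.3 Proof of Theorem 2

Put $\varepsilon=Cm^3\log J/J$, with $C$ large. We may assume $k\varepsilon<1$. Then (6) holds with $s=\lfloor(J-1)/2\rfloor$.

For a table $P$ from finite interval partitions, apply Lemma 4(a) to its marginals. The restriction of $P$ to the resulting box has nonnegative rank at most $m$ and mass at least $1-k\varepsilon$. Apply Lemma 1. □

### 6.4 Proof of Theorem 3

Put $h=Am^2$, $t=h^k$ and $\varepsilon=1/(4et)$, where $A$ is an integer depending only on $k$. Condition (6) holds for $s=\lfloor(J-1)/2\rfloor$ once $J\ge C_{k,A}m^{2k+4}$. By (7), $\log\Pi\le C_km^2(1+\log A)$. For $A$ large enough,

$$\Pi(2e\varepsilon t/h)^h\le\Pi2^{-h}<1.$$

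Label the $t$ boxes given by Lemma 4(b) with the elements of $\{1,\dots,h\}^k$. Fewer than $h$ boxes miss a given $x_j\in I_j$. Hence there is a value $i_j(x_j)$ such that no box whose $j$th label equals $i_j(x_j)$ misses $x_j$.

The maps $i_1,\dots,i_k$ divide the table into $h^k$ product sets, each contained in the box with the same label. Therefore $\operatorname{rank}_+(P)\le mh^k=A^km^{2k+1}$, and Lemma 1 applies. The last assertion follows by taking $m=M_J$. □

### 6.5 Proof of Theorem 4

Put $\varepsilon=\lambda^{-1/2}$ and $s=\lfloor(J-1)/2\rfloor$. When $\lambda$ exceeds an absolute constant, (6) holds and $2eC_2\varepsilon\le\lambda^{-1/4}$. Let

$$h=\lfloor4\log\Pi/\log\lambda\rfloor+1,$$

and take $t$ from Lemma 5. Then $\Pi(2e\varepsilon t/h)^h\le\Pi\lambda^{-h/4}<1$.

Take the $t$ boxes given by Lemma 4(b). Let $S(x_j)$ be the set of those that miss $x_j$. By Lemma 5,

$$P(x_1,x_2)=\sum_{i=1}^tu_{S(x_1)}(i)\,v_{S(x_2)}(i)\,P(x_1,x_2).$$

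The $i$th term vanishes outside the $i$th box. Inside that box, it is $P$ with its rows and columns multiplied by nonnegative numbers. Each term therefore has nonnegative rank at most $m$, and $\operatorname{rank}_+(P)\le C_2hm$.

Since $r_j\le\min(r,m)$, the second inequality in (7) and Lemma 1 give (4). The first inequality in (7), applied to the full table of a finitely supported $F$, gives (5). □

### 6.6 Proof of Proposition 1

Write $f$ for the density. If $M<\infty$, then $f=\sum_{l\le M}u_l(x_1)v_l(x_2)$ almost everywhere, with $u_l,v_l\ge0$. Group the values of each $u_l$ into zero and dyadic intervals. This yields a set $D$ of positive measure such that $u_l(x)\le2u_l(x')$ for all $l$ and all $x,x'\in D$.

For almost all $x,x'\in D$, it follows that $f(x,y)\le2f(x',y)$ for almost every $y$, and by continuity for every $y$. Taking $y=x'$ gives $f(x,x')=0$ almost everywhere on $D\times D$, which is false. Hence $M=\infty$.

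For $J\ge2$, any table with at most $J$ cells per variable has entries $p_aq_b(1-\langle\alpha_a,\beta_b\rangle)$. Here $p_a,q_b$ are marginal probabilities, and $\alpha_a,\beta_b$ lie in the unit disc. Each $\alpha_a$ lies on a chord, so all of them lie in an inscribed polygon with at most $2J$ vertices. Each function $1-\langle\cdot,\beta_b\rangle$ is nonnegative on this polygon. It is therefore a nonnegative combination of the affine functions defining the edges.

Kwan et al. (2022) show that an inscribed $p$-gon has extension complexity at most $24\sqrt p$. Equivalently, the matrix of values of its edge functions at its vertices has nonnegative rank at most $24\sqrt p$. Hence $M_J\le24\sqrt{2J}\le34\sqrt J$. The case $J=1$ is trivial. □

### 6.7 Proof of Proposition 2

*Construction.* With $c_0=1/2000$, put

$$d=\lceil m^{\varepsilon/4}\rceil,\qquad q=\lfloor c_0m/d^2\rfloor,\qquad L=\lfloor c_0m/\log J\rfloor.$$

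Alon and Szegedy (1999) show that, for every $A$, there is $\kappa$ such that $\mathbb R^d$ contains, for all large $d$, at least $d^A$ nonzero vectors among any $\kappa+1$ of which two are orthogonal. Take $A=4/\varepsilon$, and let $w_1,\dots,w_L$ be $L$ of these vectors, scaled to unit length.

Put $H_{ii'}=\langle w_i,w_{i'}\rangle^2$. Then $H_{ii}=1$ and $H_{ii'}=\sum_{\nu=1}^{d^2}\phi_\nu(i)\phi_\nu(i')$, where $\phi_\nu(i)\in[-1,1]$ is a product of two coordinates of $w_i$. For $|\theta|\le1$,

$$d^2+\theta H_{ii'}=\sum_\nu\big(1+\theta\phi_\nu(i)\phi_\nu(i')\big).\tag{8}$$

As a function of $i'$, this is a nonnegative combination of the $2d^2$ nonnegative functions $1\pm\phi_\nu(i')$.

Take a graph on $\{1,\dots,q\}$ with at most $200q$ edges, in which any two disjoint sets of size at least $q/12$ are joined by an edge. Drawing $200q$ random pairs produces such a graph with positive probability, because $3^q(1-1/144)^{200q}<1$.

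Let $\mathcal S$ be the family of connected vertex sets of size at least $q/12$. Every set of size at least $q/4$ contains a member of $\mathcal S$. Otherwise, its connected components could be divided into two groups of size at least $q/12$ with no edge between them.

The rows of our table are the triples $(i,a,S)$ with $i\le L$, $a\in\{0,1\}^q$ and $S\in\mathcal S$. The columns are the pairs $(i',z)$ with $i'\le L$ and $z\in\{0,1\}^q$. Writing $g_l=1\{z_l=a_l\}$, define

$$P\big((i,a,S),(i',z)\big)=H_{ii'}\,g_{\min S}+d^2\sum_{\text{edges }\{l,l'\}\subset S}|g_l-g_{l'}|.\tag{9}$$

Let $F$ be proportional to $P$. Each variable takes at most $n=L4^q$ values.

*Upper bound for $M_J$.* Fix a row $(i,a,S)$ and any $l_0\in S$. Telescope $g_{\min S}-g_{l_0}$ along a simple path in $S$. The row becomes

$$H_{ii'}g_{l_0}+\sum_{\text{edges }\{l,l'\}\subset S}\Big[d^2|g_l-g_{l'}|+\theta_{ll'}H_{ii'}(g_l-g_{l'})\Big],$$

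where $\theta_{ll'}\in\{-1,0,1\}$. For each value of $(z_l,z_{l'})$, the bracket is zero or has the form (8). Hence the row is a nonnegative combination of two kinds of functions of $(i',z)$:

- the at most $1600d^2q$ functions $(1\pm\phi_\nu(i'))\,1\{(z_l,z_{l'})=b\}$, where $\{l,l'\}$ is an edge and $b\in\{0,1\}^2$;
- the $2L$ functions $H_{ii'}1\{z_{l_0}=b\}$, where $i\le L$ and $b\in\{0,1\}$.

Allowing every $l_0$ shows that $\operatorname{rank}(P)\le M\le1600d^2q+2Lq\le m^2$.

Now merge the rows into $J$ cells. By Carathéodory's theorem, each merged row is a nonnegative combination of at most $m^2$ original rows. Thus at most $Jm^2$ sets $S$ are involved. Each has size at least $q/12$, so a random choice of $\lfloor12\log(Jm^2)\rfloor+1$ vertices meets all of them with positive probability. Only these vertices are needed as values of $l_0$. Merging columns cannot increase the nonnegative rank. Since $J\ge m$,

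$$M_J\le1600d^2q+74L\log J\le m.$$

*Lower bound for $M$.* Write $P=\sum_{\tau=1}^Mu_\tau\otimes v_\tau$ with nonnegative factors. Call $\tau$ *active* for $(i,a)$ if $v_\tau(i,a)>0$ and $u_\tau(i,a,S)>0$ for some $S$. By (9),

$$P\big((i,a,S),(i',a)\big)=H_{ii'}.\tag{10}$$

If $\tau$ is active for both $(i,a)$ and $(i',a)$, then (10) gives $H_{ii'}>0$. For fixed $a$, each $\tau$ is therefore active for at most $\kappa$ values of $i$. Choose $i(a)$ so that the set $\mathcal R(a)$ of terms active for $(i(a),a)$ has at most $\kappa M/L$ elements.

Suppose $a$ and $z$ differ in at least $q/4$ coordinates. We claim that $\mathcal R(a)\ne\mathcal R(z)$. Choose $S\in\mathcal S$ among the coordinates where they differ. By (10) and $H_{ii}=1$, some $\tau\in\mathcal R(a)$ has $u_\tau(i(a),a,S)>0$. The entry in row $(i(a),a,S)$ and column $(i(z),z)$ is zero, because $g_l=0$ throughout $S$. Hence $v_\tau(i(z),z)=0$, and $\tau\notin\mathcal R(z)$.

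Each fiber of the map $a\mapsto\mathcal R(a)$ thus lies in a Hamming ball of radius $q/4$. By Hoeffding's inequality, it has at most $2^qe^{-q/8}$ points. The map takes at most $(M+1)^{\kappa M/L}$ values. It follows that

$$M\log(M+1)\ge\frac{Lq}{8\kappa}.$$

Since $M\le m^2$, we obtain $M\ge c_\varepsilon mq/(\log J\log m)$. Both $q$ and $\log n$ are of order $m^{1-\varepsilon/2}$, and $\log\log n$ is of order $\log m$. The stated bounds follow for large $m$. □

### 6.8 Proof of Proposition 3

Let $D_N$ be the largest difference between the empirical and true probabilities of a product of intervals. These sets have VC dimension $2k$, so $ED_N\le C\sqrt{k/N}$. By the bounded difference inequality, $D_N$ exceeds the critical value with probability at most $\alpha$ (Devroye and Lugosi, 2001, Chapters 2–4). Under $H_0$, we have $T_N\le D_N$, which gives the level.

In each of the cases (a)–(c), the corresponding theorem shows that some table with at most $J$ intervals per variable has nonnegative rank above $m$. The arrays of nonnegative rank at most $m$ form a closed set, since each term of a decomposition is bounded by the sum. This table is therefore at some distance $\eta>0$ from that set. Hence $T_N\ge\eta-D_N$, while $D_N$ and the critical value tend to zero. □
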